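# The Cost of Learning Where to Sample for Shapley Values and Banzhaf Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The Regression MSR estimator of Witter, Liu, and Musco approximates the probabilistic values of $n$ players by fitting a surrogate and correcting it with random samples. For a fixed surrogate, $n/\epsilon$ samples give a mean squared error bound that depends on a sampling distribution chosen in advance. We ask what it costs to attain, on every game, the bound of the best distribution in hindsight. We consider Shapley and Banzhaf values, and all reweightings of the default distribution by nonnegative ensembles of depth-$d$ trees. When $\epsilon$ is below a constant and $2^d/\epsilon$ is polynomial in $n$, the answer is $(n+2^d)/\epsilon$ evaluations, up to logarithmic factors. For $2^d\le n/\mathrm{polylog}(n)$, just $(1+o(1))n/\epsilon$ evaluations suffice. Thus, with asymptotically the same budget, the bound falls by a factor of $n/\mathrm{polylog}(n)$ on some games and rises on none. The gain requires both bias and adaptivity: an estimator that lacks either needs $\Omega(2^dn/\epsilon)$ evaluations. Our estimator takes time $n^{d+O(1)}$. For Banzhaf values, a polynomial-time version achieves the same budget when $2^d/\epsilon$ is at most a small power of $n$.

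## 1 Introduction

Many explanations of machine learning models divide credit for an outcome among features or training points. *Probabilistic values* are the standard rules for doing so. Given a value function, or game, $v:2^{[n]}\to\mathbb R$, they assign player $i$ the score

$$\phi_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|}\,[v(S\cup\{i\})-v(S)],$$

where $p_s\ge0$ and $\sum_s\binom{n-1}{s}p_s=1$. Shapley values use $p_s=\frac1n\binom{n-1}{s}^{-1}$. Weighted Banzhaf values use $p_s=q^s(1-q)^{n-1-s}$, and $q=1/2$ gives Banzhaf values. One evaluation of $v$ may mean retraining a model, so we measure an estimator by the number of evaluations it makes.

### 1.1 Correcting a Surrogate by Sampling

Put $p_{-1}=p_n=0$ and define $a(S)\in\mathbb R^n$ by $a_i(S)=p_{|S|-1}\mathbb 1[i\in S]-p_{|S|}\mathbb 1[i\notin S]$. Then $\phi(v)=\sum_Sa(S)v(S)$. From now on, sums and distributions range over $\Omega=\{S:a(S)\ne0\}$, and vector norms are Euclidean.

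Let $f$ be a known surrogate for $v$. Write

$$u(S)=\frac{a(S)}{\|a(S)\|},\qquad y(S)=\|a(S)\|\,[v(S)-f(S)],$$

so that $\phi(v)=\phi(f)+\sum_Sy(S)u(S)$. Regression MSR [WLM25] estimates the last sum by maximum sample reuse (MSR) [WJ23]: it averages $y(S)u(S)/D(S)$ over $m$ independent draws from a distribution $D$. For fixed $f$, this gives

$$\mathbb E\|\tilde\phi-\phi(v)\|^2\le\frac{V(D)}m,\qquad V(D)=\sum_S\frac{y(S)^2}{D(S)}.\tag{1}$$

We read $0/0$ as $0$, and any other division by zero as $\infty$. Theorem 1 of [WLM25] bounds the squared error by $\frac\epsilon nV(D)$ with probability $1-\delta$, by applying (1) and Markov's inequality to each cross-fitting fold. Its authors recommend the distribution $P(S)\propto\|a(S)\|$.

**Beyond a Fixed Distribution.** The distribution $P$ ignores where the surrogate is wrong. If the residual $v-f$ vanishes outside a collection $C$ of sets, then $V(P(\cdot\mid C))=P(C)\,V(P)$, which can be far smaller than $V(P)$. The difficulty is that $V(D)$ cannot be estimated from a small sample, since one unseen set can dominate it. We nevertheless ask for the following guarantee.

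**Definition.** Fix $f$ and a family $\mathcal F$ of distributions. An estimator is *$\epsilon$-competitive with $\mathcal F$* if, for every $v$,

$$\mathbb E\|\tilde\phi-\phi(v)\|^2\le\frac\epsilon n\inf_{D\in\mathcal F}V(D).$$

Its *cost* is its expected number of evaluations, in the worst case over $v$.

The definition allows no additive error and assumes nothing about the range of $v$. An oracle that revealed the best $D$ would let us meet it with $\lceil n/\epsilon\rceil$ evaluations. If $f$ is trained on separate samples, our guarantees apply conditionally on $f$.

### 1.2 Our Contributions

Witter, Liu, and Musco use tree ensembles to describe the surrogate. We use them to describe where to sample. Let $\mathcal T_d$ contain every distribution proportional to $P(S)g(S)$, where $g$ is a sum of any number of decision trees with nonnegative leaves and depth at most $d$.

Equivalently, call $C=\{S:I\subseteq S,\ J\cap S=\emptyset\}$, for disjoint $I,J\subseteq[n]$, a *path* of depth $|I|+|J|$. Then $\mathcal T_d$ is the convex hull of the distributions $P(\cdot\mid C)$ over paths of depth at most $d$. In particular, $P\in\mathcal T_d$.

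An estimator is *non-adaptive* if it chooses all of its sets before seeing any value. It is *size-adaptive* if it chooses only the size of each set, possibly using earlier values, and then draws the set uniformly at that size.

**Theorem 1 (Cost of Tree-shaped Sampling).** *Consider Shapley or Banzhaf values and any fixed surrogate. Fix $c\ge1$, let $n$ be sufficiently large, and suppose $2^d\le n^c$ and $n^{-c}\le\epsilon\le10^{-4}$. Implicit constants and exponents may depend on $c$.*

*(a) There is a two-round estimator that is $\epsilon$-competitive with $\mathcal T_d$ and makes at most*

$$(1+o(1))\frac n\epsilon+\frac{2^d\,\mathrm{polylog}(n)}\epsilon\quad\text{evaluations.}$$

*(b) Every estimator that is $\epsilon$-competitive with $\mathcal T_d$ has cost $\Omega((n+2^d)/\epsilon)$.*

*(c) If it is also unbiased, or non-adaptive, or size-adaptive, then it has cost $\Omega(2^dn/\epsilon)$.*

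The oracle can therefore be replaced at negligible cost up to a threshold depth of $(1\pm o(1))\log_2n$. Just below the threshold, our bound improves on (1) with $D=P$ by a factor of $n/\mathrm{polylog}(n)$ whenever the residual lies in an unknown path with $|I|=|J|=\lfloor d/2\rfloor$. The residual may be arbitrary inside that path. The improvement is not slack in (1): with $D=P$, that bound is within a factor $1-2/n$ of the true error on every game (Appendix B).

Part (c) covers Regression MSR with any learner and any fixed distribution. It also covers Kernel SHAP [LL17], Leverage SHAP [MW25], and OddSHAP [FBK+26], which are non-adaptive.

We prove three further results. Theorem 3 gives a polynomial-time version for Banzhaf values. Theorem 4 finds the exact cost for unbiased estimators, for every probabilistic value. Theorem 5 finds the worst-case cost of general finite families for weighted Banzhaf values, up to logarithmic factors and in a similar range of parameters.

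The closest earlier work is EASE [LLZT26], which uses a pilot sample to choose a surrogate and a sampling law from a structured class. It is justified by a first-order expansion of the error. Adalina [LYL26] shows that $P$ optimizes its query bound for bounded games, and adapts a control variate. Uribarri and Matakos [UM26] prove lower bounds for exact computation.

Learning the weights of a mixture is a familiar idea in importance sampling [DGMR07, HO14, BCLK19]. The guarantees we know there are asymptotic, or have additive terms that depend on a bound on the integrand. Heinrich [Hei24] shows that adaptivity helps in stratified scalar integration when a moment above the second is controlled. Our guarantee is multiplicative and involves only the second moment. We know of no earlier guarantee of this kind for probabilistic values.

## 2 Clipped MSR

Our method, Clipped MSR, competes with all mixtures of a *dictionary* of distributions $D_1,\dots,D_N$. Let $\bar D=\max_jD_j$, and assume that $\bar D>0$ on $\Omega$. The method uses functions $\kappa:\Omega\to(0,1]$ and $H:\Omega\to(0,\infty)$ such that, for a small $\zeta$, every $j$, and every unit vector $\theta$,

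$$D_j\{S:\langle\theta,u(S)\rangle^2>\kappa(S)\}\le\zeta,\qquad D_j\{S:D_j(S)>H(S)\}\le\zeta.\tag{2}$$

These conditions do not involve $v$. The first says that $u(S)$ rarely aligns with a given direction. For Banzhaf values, it holds with $\kappa$ about $(\log n)/n$.

A small $\kappa$ makes it safe to discard part of the residual. Let $D$ be a mixture of the dictionary with $V(D)<\infty$. Suppose $|e|\le|y|$, and $e$ vanishes outside $E\subseteq\Omega$. By Cauchy–Schwarz,

$$\Big\|\sum_Se(S)u(S)\Big\|^2\le V(D)\sup_{\|\theta\|=1}\sum_{S\in E}D(S)\langle\theta,u(S)\rangle^2\le V(D)\Big(\zeta+\sum_{S\in E}D(S)\kappa(S)\Big).\tag{3}$$

To reach error $\frac\epsilon nV(D)$, we may thus neglect a region of $D$-mass nearly $\epsilon$. In a scalar problem, we could neglect only mass $\epsilon/n$. This factor of $n$ pays for the search for a good distribution. Lee and Valiant [LV22] use a related fact, that trimming causes little bias in high dimension, to obtain sub-Gaussian tails for mean estimation.

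Algorithm 1 combines clipping, as in truncated importance sampling [Ion08], with a multiplicative update in the style of Soft-Bayes [OLL17]. We write $\mathrm{clip}(x,L)$ for the point of $[-L,L]$ closest to $x$. Operations on functions are pointwise.

---

**Algorithm 1** Clipped Maximum Sample Reuse

**Input:** surrogate $f$, dictionary $D_1,\dots,D_N$, sample size $M$, slack $\gamma$, functions $\kappa$ and $H$.

1. Set $\Lambda=\sum_SH(S)\kappa(S)$ and $\pi=H\kappa/\Lambda$. Set
$$b=M/\gamma,\quad R=\lceil b\Lambda\rceil,\quad \lambda=\gamma/R,\quad \ell=\ln(N^2bR),\quad T=\lceil R\ell/\gamma^2\rceil.$$
2. *(First round.)* Evaluate $v$ on independent draws $S'_1,\dots,S'_R,S_1,\dots,S_T$ from $\pi$.
3. Let $\tau$ be the largest value of $|y|/\sqrt{\pi\bar D}$ on $S'_1,\dots,S'_R$. If $\tau=0$, return $\phi(f)$.
4. Define $\tilde y=\mathrm{clip}(y,\tau\sqrt{\pi\bar D})$, and set $\alpha_{j,1}=\tau/(N\sqrt R)$ for all $j$.
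5. For $t=1,\dots,T$, define
$$w_t=\sum_j\alpha_{j,t}D_j,\qquad A_t=\sum_j\alpha_{j,t},\qquad z_t=\mathrm{clip}\big(\tilde y/w_t,\sqrt{b\kappa}\big),$$
and, for all $j$, compute
$$g_{j,t}=\frac{\min\{D_j(S_t),H(S_t)\}}{\pi(S_t)}\,z_t(S_t)^2,\qquad\alpha_{j,t+1}=\alpha_{j,t}(1-\lambda+\lambda g_{j,t}).$$
6. *(Second round.)* Pick $t^*\in[T]$ uniformly. Evaluate $v$ on a multiset $\mathcal S$ of $M$ independent draws from $w_{t^*}/A_{t^*}$.
7. **Return** $\tilde\phi=\phi(f)+\frac{A_{t^*}}M\sum_{S\in\mathcal S}z_{t^*}(S)u(S)$.

---

The functions $\tilde y$ and $z_t$ are only ever computed on evaluated sets.

**Theorem 2 (Clipping Guarantee).** *Consider any probabilistic value. Let $M\ge1$ be an integer and $0<\gamma\le1/10$, and suppose (2) holds with $\zeta=\gamma^2/M$. Algorithm 1 makes at most $M+R+T$ evaluations. For every $v$ and every mixture $D$ of the dictionary,*

$$\mathbb E\|\tilde\phi-\phi(v)\|^2\le(1+10\gamma)\frac{V(D)}M.$$

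The proof is in Appendix A. Up to logarithms and powers of $\gamma$, the first round costs $\Lambda$ times as much as the second.

**Tree-shaped Distributions.** For Banzhaf values, we take $H=2^dP$ and get $\Lambda=O(2^d\log(n)/n)$. Shapley values need more care, because $\kappa$ is large on very small and very large sets. We show that the paths of small probability under $P$ put almost none of their mass on such sets, so $H$ can be smaller there. Appendix B gives both calculations and proves Theorem 1(a).

**Running Time.** Each sample requires one pass over the dictionary, so $\mathcal T_d$ takes time $n^{d+O(1)}$ in the setting of Theorem 1. Any polynomial-size list of paths, such as those of the fitted ensemble, takes polynomial time. For Banzhaf values we can avoid listing paths altogether.

**Theorem 3 (Polynomial Time).** *Consider Banzhaf values with $n\ge3$ and $\epsilon,\gamma\in(0,1/10]$, and let $\Gamma=2^d\ln(n)/(\gamma\epsilon)$. There is an estimator that is $\epsilon$-competitive with $\mathcal T_d$ and makes $(1+O(\gamma))n/\epsilon+\Gamma^{O(1)}$ evaluations. Given $\phi(f)$ and access to $f$, its expected running time is $(n\Gamma)^{O(1)}$.*

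With $\gamma=1/\ln n$, this is $(1+o(1))n/\epsilon$ evaluations whenever $2^d/\epsilon\le n^{c_0}$, for an absolute constant $c_0>0$. The proof is in Appendix C.

## 3 Lower Bounds

All results in this section, and parts (b) and (c) of Theorem 1, are proved in Appendix D.

**Unbiased Estimators.** An unbiased estimator cannot neglect even one set, and this determines its cost exactly. The next bound is in the spirit of the Godambe–Joshi bound from survey sampling [GJ65], and it allows adaptive estimators.

**Theorem 4 (Exact Cost of Unbiasedness).** *Consider any probabilistic value, any $\epsilon>0$, and any family $\mathcal F$ for which $\bar D(S)=\sup_{D\in\mathcal F}D(S)$ is positive on $\Omega$. The least cost of an unbiased estimator that is $\epsilon$-competitive with $\mathcal F$ is*

$$\sum_S\frac{\bar D(S)}{\bar D(S)+\epsilon/n}.$$

When every $\bar D(S)$ is much smaller than $\epsilon/n$, this is about $n/\epsilon$ times $\sum_S\bar D(S)$, the Shtarkov sum from universal coding [Sht87]. For Banzhaf values and $\mathcal T_d$, in the setting of Theorem 1, it is $(1-o(1))2^dn/\epsilon$. Plain MSR with $D=P$ already achieves this cost, because $V(P)\le2^dV(D)$ for all $D\in\mathcal T_d$. Among unbiased estimators, then, the correction of [WLM25] is optimal for this task down to the leading constant.

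**General Dictionaries.** The first round of Algorithm 1 grows with $\log N$. This dependence is necessary.

**Theorem 5 (Cost of a Dictionary).** *Fix $c\ge1$ and a weighted Banzhaf value with parameter $q\in(0,1)$. There is $\epsilon_q>0$ such that the following holds for large $n$, $2\le K\le n^c$, $N\ge n^{c+3}$, and $n^{-c}\le\epsilon\le\epsilon_q$. Consider dictionaries of at most $N$ distributions that include $P$ and satisfy $D_j\le KP$. The least cost of being $\epsilon$-competitive with the convex hull is*

$$O\Big(\frac{n+K\min\{n,\ \log n\log N\}}\epsilon\Big)\ \text{ for every such dictionary,}$$

$$\Omega\Big(\frac{n+K\min\{n,\ \log N/\log K\}}\epsilon\Big)\ \text{ for some such dictionary.}$$

**Hard Games.** Our bounds for biased estimators all use one construction. The residual is a random linear function of $u(S)$, visible only on a random $\Theta(\epsilon)$ fraction of a hidden region. An accurate estimator must see $\Omega(n)$ nonzero residuals. When the region is a path, an adaptive estimator pays about $2^d/\epsilon$ evaluations for the first of these, while a non-adaptive estimator pays that much for each.

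## Limitations and Broader Impacts

We report no experiments. Our constants and logarithmic factors are not optimized, and the first round need not be negligible at moderate $n$. We treat the surrogate as fixed, do not count the cost of training it, and do not analyze cross-fitting or paired sampling within our method. The gain depends on the residual being concentrated in regions that trees can describe. We do not know a polynomial-time estimator that reaches the threshold depth, or one for Shapley values at logarithmic depth.

Clipping ignores sufficiently rare residuals. This is harmless for the $\ell_2$ error of the attributions, but it makes the method unsuitable for auditing rare behavior of a model.

## References

[BCLK19] Z. Borsos, S. Curi, K. Y. Levy, A. Krause. Online variance reduction with mixtures. ICML, 2019.

[DGMR07] R. Douc, A. Guillin, J.-M. Marin, C. P. Robert. Minimum variance importance sampling via population Monte Carlo. ESAIM: Probability and Statistics, 2007.

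[FBK+26] F. Fumagalli, L. Butler, J. S. Kang, K. Ramchandran, R. T. Witter. An odd estimator for Shapley values. arXiv:2602.01399.

[GJ65] V. P. Godambe, V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations I. Annals of Mathematical Statistics, 1965.

[GKK08] P. Gopalan, A. T. Kalai, A. R. Klivans. Agnostically learning decision trees. STOC, 2008.

[Hei24] S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.

[HO14] H. Y. He, A. B. Owen. Optimal mixture weights in multiple importance sampling. Preprint, 2014.

[Ion08] E. L. Ionides. Truncated importance sampling. Journal of Computational and Graphical Statistics, 2008.

[KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM Journal on Computing, 1993.

[LL17] S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS, 2017.

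[LLZT26] Z. Liu, K. Lee, Y. Zhang, W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.

[LV22] J. C. H. Lee, P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. ITCS, 2022.

[LYL26] W. Li, Y. Yu, B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.

[MW25] C. Musco, R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. ICLR, 2025.

[Sht87] Y. M. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.

[UM26] G. Uribarri, A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

[WJ23] J. T. Wang, R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. AISTATS, 2023.

[WLM25] R. T. Witter, Y. Liu, C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. NeurIPS, 2025. arXiv:2506.11849.

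## A Proof of the Clipping Guarantee

*Proof of Theorem 2.* Fix a mixture $D$ with $V=V(D)<\infty$, and note that $\zeta=\gamma/b$. Define

$$U_t=\sum_Sw_t(S)z_t(S)^2,\qquad\beta_t=\sum_SD(S)z_t(S)^2.$$

If $\tau=0$, set $w_t$, $A_t$, and $z_t$ to zero. The function $w_tz_t$ lies pointwise between $0$ and $\tilde y$, which lies between $0$ and $y$. Hence

$$U_t\le\sum_S|\tilde y(S)|\,|z_t(S)|\le\sqrt{V\beta_t}.\tag{4}$$

Let $\mathbb E_t$ denote expectation over $S_t$ given all earlier draws, and let $X_t=\sum_j\alpha_{j,t}g_{j,t}$. Since $z_t^2\le b\kappa$, we have $0\le g_{j,t}\le b\Lambda\le R$. Therefore

$$A_{t+1}=(1-\lambda)A_t+\lambda X_t,\qquad0\le\lambda X_t\le\gamma A_t,\qquad\mathbb E_tX_t\le U_t.\tag{5}$$

**Bounding $\beta_t$.** Condition on $\tau>0$. We have $|z_t|\le\sqrt b$ and $\sum_S|\tilde y|\le\tau\sum_S\sqrt{\pi\bar D}\le\tau\sqrt N$, so $U_t\le\tau\sqrt{bN}$. By (5) and induction, $\mathbb EA_{T+1}\le\tau\sqrt{bN}$. Jensen's inequality now gives, for every $j$,

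$$\mathbb E\ln\frac{\alpha_{j,T+1}}{\alpha_{j,1}}\le\ln\big(N\sqrt{bNR}\big)\le\ell.$$

On the other hand, $\lambda\le\gamma$ and $\lambda g_{j,t}\le\gamma$ imply

$$\ln(1-\lambda+\lambda g_{j,t})\ge\ln(1-\lambda)+\ln(1+\lambda g_{j,t})\ge-\frac\lambda{1-\gamma}+\frac{\lambda g_{j,t}}{1+\gamma}.$$

Sum over $t$ and use $\lambda T\ge\ell/\gamma$ to obtain

$$\frac1T\sum_t\mathbb Eg_{j,t}\le(1+\gamma)\Big(\frac1{1-\gamma}+\gamma\Big)\le1+4\gamma.$$

The second condition in (2) and $z_t^2\le b$ give $\sum_SD_jz_t^2\le\mathbb E_tg_{j,t}+b\zeta$. Averaging over $j$ with the mixture weights of $D$,

$$\mathbb E\beta_{t^*}\le1+5\gamma.\tag{6}$$

This also holds when $\tau=0$, so we may drop the conditioning.

**Variance.** By (4), $2A_tU_t\le A_t^2+V\beta_t$. Together with (5), this gives

$$\begin{aligned}\mathbb E_tA_{t+1}^2&\le(1-\lambda)^2A_t^2+\lambda(2-2\lambda+\gamma)A_tU_t\\&\le A_t^2-\lambda(1-\gamma/2)A_t^2+\lambda(1+\gamma/2)V\beta_t.\end{aligned}$$

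Bounding a maximum by a sum, and using $D\le\bar D$, we get $\mathbb EA_1^2=\mathbb E\tau^2/R\le\sum_Sy^2/\bar D\le V$. Now sum over $t$, divide by $\lambda T\ge1/\gamma$, and apply (6):

$$(1-\gamma/2)\,\mathbb EA_{t^*}^2\le\gamma V+(1+\gamma/2)(1+5\gamma)V.$$

So $\mathbb EA_{t^*}^2\le(1+8\gamma)V$, and hence $\mathbb E[A_{t^*}U_{t^*}]\le(1+7\gamma)V$.

Given the first round and $t^*$, the correction in step 7 is an average of $M$ independent vectors, each with second moment $A_{t^*}U_{t^*}$. Its expected conditional variance is thus at most $(1+7\gamma)V/M$.

**Bias.** The conditional bias is $-\sum_Se(S)u(S)$, where $e=y-w_{t^*}z_{t^*}$. We have $|e|\le|y|$, and $e$ vanishes outside $E_0\cup E_1$, where

$$E_0=\{|y|>\tau\sqrt{\pi\bar D}\},\qquad E_1=\{z_{t^*}^2=b\kappa\}.$$

The second condition in (2) gives $\sum_{E_0}D\kappa\le\zeta+\Lambda\pi(E_0)$. By definition, $\sum_{E_1}D\kappa\le\beta_{t^*}/b$. A fresh draw is the strict maximum of $R+1$ exchangeable draws with probability at most $1/(R+1)$, so $\mathbb E\pi(E_0)\le1/(R+1)$. By (3) and (6), the expected squared bias is at most

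$$V\Big(\frac{2\gamma}b+\frac1b+\frac{1+5\gamma}b\Big)\le\frac{3\gamma V}M.$$

Adding the variance completes the proof. ∎

## B Weighted Banzhaf and Shapley Values

Let $\nu_q$ be the distribution that includes each player independently with probability $q$, and let $x_S\in\{0,1\}^n$ be the indicator vector of $S$. For a unit vector $\theta$, Hoeffding's inequality gives

$$\nu_q\{\langle\theta,x_S-q\mathbf 1\rangle^2>L\}\le2e^{-2L}.\tag{7}$$

**Weighted Banzhaf Values.** Here $a(S)=\nu_q(S)(x_S-q\mathbf 1)/(q(1-q))$. Let $q_0=\min\{q,1-q\}$. Then $q_0\sqrt n\le\|x_S-q\mathbf 1\|\le\sqrt n$, and so $q_0\nu_q\le P\le\nu_q/q_0$. If every $D_j\le KP$, then (7) shows that (2) holds with

$$H=KP,\qquad\kappa=\min\Big\{1,\frac{\ln(2K/(q_0\zeta))}{2q_0^2n}\Big\},\qquad\text{so that }\Lambda=K\kappa.\tag{8}$$

For Banzhaf values and paths of depth at most $d$, we can take $K=2^d$.

**Shapley Values.** Assume that $2^d$ and $1/\zeta$ are at most polynomial in $n$. Write $s=|S|$, $\bar s=\min\{s,n-s\}$, and $c_s=\binom ns\|a(S)\|$. Direct calculation gives $c_0=c_n=1/\sqrt n$ and, for $0<s<n$,

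$$c_s=\sqrt{\frac n{s(n-s)}}\le\sqrt{\frac2{\bar s}},\qquad u(S)=c_s\Big(x_S-\frac sn\mathbf 1\Big).$$

Every $c_s$ is at least $1/\sqrt n$, and $\sqrt n\le\sum_sc_s\le4(n+1)/\sqrt n$. So $P$ gives each size probability at least $1/(4(n+1))$. Equivalently, $P\ge\frac14\int_0^1\nu_q\,dq$.

Consider a path $C$ with $|I|=i$, $|J|=j$, and $i+j\le d$. Let $K=4(d+1)2^d$. Evaluating the Beta integral,

$$\frac1{P(C)}\le4(i+j+1)\binom{i+j}i\le\min\big\{K,\ 4(d+1)^{\min\{i,j\}+1}\big\}.\tag{9}$$

*Choice of $\kappa$.* Let $L=\ln(2(n+1)K/\zeta)=O(\log n)$ and $\kappa(S)=\min\{1,L/\bar s\}$. The uniform distribution on sets of size $s$ is $\nu_{s/n}$ conditioned on its most likely size, an event of probability at least $1/(n+1)$. By (7), we have $\langle\theta,u\rangle^2>\kappa$ with probability at most $2(n+1)e^{-L}=\zeta/K$ within each size. Since $P(\cdot\mid C)\le KP$, the first condition in (2) holds.

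*Choice of $H$.* Let $k_0=\ln n/(4\ln\ln n)$ and $t_0=(\zeta/K)^{1/k_0}$, so that $1/t_0\le\mathrm{polylog}(n)$. Set

$$H(S)=\begin{cases}K\,P(S)&\text{if }\bar s\ge t_0n,\\ n^{1/3}P(S)&\text{otherwise.}\end{cases}$$

If $1/P(C)\le n^{1/3}$, then $P(\cdot\mid C)\le H$ everywhere. Otherwise, (9) and $d=O(\log n)$ force $\min\{i,j\}\ge k_0$ for large $n$. A uniform set of size $s<t_0n$ then contains $I$ with probability at most $t_0^{k_0}$. Likewise, a uniform set of size $s>n-t_0n$ avoids $J$ with probability at most $t_0^{k_0}$. Hence $P(\bar s<t_0n\mid C)\le Kt_0^{k_0}=\zeta$, which gives the second condition in (2).

Finally, $\sum_SP\kappa\le2/n+2\sqrt{2/n}\,L\sum_{s\ge1}s^{-3/2}=O(L/\sqrt n)$. It follows that

$$\Lambda\le\frac{KL}{t_0n}+O\Big(\frac{n^{1/3}L}{\sqrt n}\Big)\le\Big(\frac{2^d}n+n^{-1/6}\Big)\mathrm{polylog}(n).\tag{10}$$

*Proof of Theorem 1(a).* Use the dictionary of all $N\le(2n+1)^d$ paths of depth at most $d$, with $\gamma=1/\ln n$ and $M=\lceil(1+10\gamma)n/\epsilon\rceil$. By Theorem 2, Algorithm 1 is $\epsilon$-competitive. By (8) or (10),

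$$R+T\le(1+M\Lambda)\,\mathrm{polylog}(n)\le\frac{(2^d+n^{5/6})\,\mathrm{polylog}(n)}\epsilon.\qquad∎$$

**Tightness of (1).** The error of MSR with $D=P$ is exactly $(V(P)-\|\sum_Syu\|^2)/m$. By Cauchy–Schwarz, the subtracted term is at most $V(P)$ times the largest eigenvalue of $\sum_SP\,uu^\top$. For Banzhaf values, every eigenvalue is $1/n$. For Shapley values, the matrix is permutation invariant with trace $1$. Its eigenvalue on $\mathbf 1^\perp$ is therefore at most $1/(n-1)$, and its eigenvalue on $\mathbf 1$ is $P(\{\emptyset,[n]\})\le2/n$. In both cases the error is at least $(1-2/n)V(P)/m$.

## C Polynomial Time for Banzhaf Values

Following Gopalan, Kalai, and Klivans [GKK08], we relax tree ensembles to polynomials of bounded Fourier $\ell_1$ norm. We optimize over these with Frank–Wolfe steps, using a variant of the Kushilevitz–Mansour search [KM93].

*Proof of Theorem 3.* Let $K=2^d$ and $M=\lceil(1+c_1\gamma)n/\epsilon\rceil$ for a large constant $c_1$. Take $\zeta=\gamma^2/M$, take $\kappa$ from (8), and set $b=M/\gamma$ and $R=\lceil bK\kappa\rceil$. Then $b\kappa$ and $R$ are at most $\Gamma^{O(1)}$. Write $\mathbb E_P$ for the average over a uniform set, and let $Y=y/P$. Fix $D\in\mathcal T_d$ with $V=V(D)<\infty$. It suffices to achieve error $(1+O(\gamma))V/M$.

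**Scale.** Let $\tau$ be the maximum of $|Y|$ on $R$ uniform sets, and return $\phi(f)$ if $\tau=0$. Put $\tilde Y=\mathrm{clip}(Y,\tau)$ and $w_0=\gamma\tau/\sqrt{RK}$. Since $\mathbb E_PY^2\le KV$, we have $\mathbb E\tau^2\le RKV$ and $\mathbb Ew_0^2\le\gamma^2V$. As in Appendix A, replacing $Y$ by $\tilde Y$ causes expected squared bias at most $V(\zeta+K\kappa/(R+1))=O(V/b)$.

Let $\mathcal B$ contain the functions of Fourier degree at most $d$ whose Fourier coefficients have $\ell_1$ norm at most $2\tau K$. For $\psi\in\mathcal B$, define

$$w=\max\{\psi,w_0\},\qquad z=\mathrm{clip}\big(\tilde Y/w,\sqrt{b\kappa}\big),\qquad F=\min\{1,\max\{0,\psi/w_0\}\}-z^2.$$

One evaluation of $F$ costs one evaluation of $v$. We will find $\psi\in\mathcal B$ such that

$$\mathbb E_P[F\cdot(\psi-\psi')]\le w_0\quad\text{for all }\psi'\in\mathcal B.\tag{11}$$

**Why (11) Suffices.** Let $g$ be whichever of $D/P$ and the constant $1$ gives the smaller value of $\tilde V=\mathbb E_P[\tilde Y^2/g]$. Then $\tilde V\le\min\{V,\tau^2\}$. Put

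$$\sigma=\sqrt{\tilde V}+w_0\le2\tau,\qquad A=\mathbb E_Pw,\qquad U=\mathbb E_P[wz^2],\qquad x=\sqrt{\mathbb E_P[gz^2]}.$$

As in (4), $U\le\sigma x$. The indicator of a path has Fourier $\ell_1$ norm $1$, so $\sigma g\in\mathcal B$. Pointwise, $F\psi\ge w-w_0-wz^2$ and $-F\ge z^2-1$. Taking $\psi'=\sigma g$ in (11) therefore gives

$$A\le\sigma(1+x-x^2)+2w_0.$$

Since $A\ge w_0$ and $\sigma\ge w_0$, this forces $x\le2$. Also, $x(1+x-x^2)\le1$ for all $x\ge0$. Hence $AU\le\sigma^2+4\sigma w_0$, and the right side has expectation at most $(1+7\gamma)V$.

Draw $M$ sets with density $w/A$ relative to $P$ by rejection sampling, and let $W$ be the average of $zu$ over them. The correction $AW$ has conditional variance at most $AU/M$. By (3), the clipping in $z$ causes squared bias at most $\tilde V(\zeta+x^2/b)=O(V/b)$.

We return $\phi(f)+\hat AW$, where $\hat A$ is an independent sample mean of $w$ with variance at most $\gamma A^2/M$. Using $\hat A$ in place of $A$ adds at most $\gamma AU/M$ to the error. Neither $\hat A$ nor the rejection step evaluates $v$, and both take polynomial expected time because $w_0\le w\le2\tau K$. The total error is $(1+O(\gamma))V/M$.

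**Finding $\psi$.** At each set, $F$ is a function of the number $\psi(S)$. It is bounded by $1+b\kappa$ in absolute value, and it is Lipschitz with constant $L_0=(1+2b\kappa)/w_0$. Let $\Psi(\psi)$ be the average over sets of its integral from $0$ to $\psi(S)$. Then $|\Psi|\le\tau\Gamma^{O(1)}$ on $\mathcal B$.

Start at $\psi=0$. Find a vertex $\psi'$ of $\mathcal B$ that minimizes $\mathbb E_P[F\psi']$ to within $w_0/4$, as described below. Estimate $\mathbb E_P[F\cdot(\psi-\psi')]$ to within $w_0/4$ by sampling. If the estimate is at most $w_0/2$, then (11) holds and we stop. Otherwise, for $t\in[0,1]$,

$$\Psi(\psi+t(\psi'-\psi))\le\Psi(\psi)-tw_0/4+t^2L_0(4\tau K)^2/2.$$

The step $t=w_0/(4L_0(4\tau K)^2)$ lowers $\Psi$ by at least $\tau\Gamma^{-O(1)}$. We take this step and repeat, so there are at most $\Gamma^{O(1)}$ steps.

**Finding a Vertex.** For some $\xi=\Gamma^{-O(1)}$, it suffices to list all sets $J$ with $|J|\le d$ and $|\hat F(J)|\ge\xi$, and to estimate the listed coefficients to within $\xi$.

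Draw uniform sets $S$ and $Q$. Let $S'$ agree with $S$ on $Q$, and be independent and uniform elsewhere. Given $Q$, the mean of $F(S)F(S')$ is $\sum_{J\subseteq Q}\hat F(J)^2$. Averaging over $Q$ gives, for every $I\subseteq[n]$,

$$\Phi(I):=\mathbb E\big[F(S)F(S')(-1)^{|I\setminus Q|}\big]=\sum_{J\supseteq I}2^{-|J|}\hat F(J)^2.$$

By Hoeffding's inequality and a union bound, one sample of $\Gamma^{O(1)}$ triples $(S,S',Q)$ estimates every $\Phi(I)$ with $|I|\le d$ to within $\xi^2/(4K)$. Starting from $\emptyset$, add one player at a time, up to size $d$, and keep a set if its estimate is at least $\xi^2/(2K)$.

Every subset of a desired $J$ has $\Phi\ge\xi^2/K$, so $J$ is found. Since $\sum_I\Phi(I)=\mathbb E_PF^2$, only $\Gamma^{O(1)}$ sets are kept.

**Failures.** We end the search at the current $\psi$ if it exceeds its bounds on the number of steps or kept sets. Even if some estimate fails, the correction has norm at most $\tau\Gamma^{O(1)}$, and $\|\phi(v-f)\|^2\le V$. A total failure probability $\delta$, conditional on $\tau$, thus adds at most $\delta\Gamma^{O(1)}V$ to the error. Choose $\delta$ to make this at most $\gamma V/M$. This multiplies the sample sizes in the search by a logarithmic factor, which is at most $\Gamma^{O(1)}$. ∎

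## D Proofs of the Lower Bounds

Throughout, $\eta=\epsilon/n$.

### D.1 Unbiased Estimators

*Proof of Theorem 4.* On $v=f$, a competitive estimator outputs $\phi(f)$ almost surely. Let $\pi_S$ be the probability that it evaluates $S$ on this input.

Now raise $v(S)$ by $1$ and use the same random coins. Outside an event of probability $\pi_S$, the run is unchanged and $\Delta=\tilde\phi-\phi(f)$ is zero. Unbiasedness gives $\mathbb E\Delta=a(S)$, so Cauchy–Schwarz gives $\|a(S)\|^2\le\pi_S\,\mathbb E\|\Delta\|^2$. The mean squared error is therefore at least $\|a(S)\|^2(1/\pi_S-1)$. It must be at most $\eta\|a(S)\|^2/\bar D(S)$, so

$$\pi_S\ge\frac{\bar D(S)}{\bar D(S)+\eta}.$$

Summing over $S$ proves the lower bound.

Conversely, evaluate each $S$ independently with exactly this probability, and add $y(S)u(S)/\pi_S$ to $\phi(f)$ for each evaluated set. This Horvitz–Thompson estimator is unbiased. Its error is $\eta\sum_Sy^2/\bar D$, which is at most $\eta V(D)$ for every $D\in\mathcal F$. ∎

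### D.2 The Hard Games

Call a set $S$ *light* if $P(S)\le e^{-\sqrt n}$. For $G\subseteq\Omega$, let $\Sigma_G=\sum P(S)u(S)u(S)^\top$, where the sum is over the light sets in $G$. A random region $G$ is *$(\rho,\sigma)$-spread* if every outcome satisfies the following:

- $P(\cdot\mid G)\in\mathcal F$ and $P(G)\le\rho$;
- $\Sigma_G$ has at least $3n/4$ eigenvalues that are at least $\sigma\rho/n$.

Let $\mu=64\epsilon/\sigma^2$. Independently of $G$ and of each other, draw a standard Gaussian vector $\theta\in\mathbb R^n$ and a collection $B$ that contains each light set independently with probability $\mu$. Define $v$ by

$$y(S)=P(S)\,\langle\theta,u(S)\rangle\,\mathbb 1[S\in G\cap B].$$

A *hit* is an evaluation of a set in $G\cap B$ that has not been evaluated before.

**Lemma 6.** *Fix $c\ge1$ and $\sigma>0$, and let $n$ be sufficiently large. Suppose $G$ is $(\rho,\sigma)$-spread, $\rho\ge n^{-c-1}$, and $n^{-c}\le\epsilon\le\sigma^2/64$. Any estimator that is $\epsilon$-competitive with $\mathcal F$ makes more than $n/4$ hits with probability at least $1/2$.*

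*Proof.* Write $\Sigma=\Sigma_{G\cap B}$. Then $\phi(v-f)=\Sigma\theta$ and $V(P(\cdot\mid G))=P(G)\,\theta^\top\Sigma\theta$. The error, averaged over the random game, is thus at most

$$\eta\mu\rho^2=\frac{(\mu\sigma\rho)^2}{64n}.\tag{12}$$

By independence, $\mathbb E\|\Sigma-\mu\Sigma_G\|_F^2\le\sum_{\text{light }S}P(S)^2\le e^{-\sqrt n}$. By the inequalities of Markov and Weyl, with probability $1-o(1)$ the matrix $\Sigma$ has at least $3n/4$ eigenvalues that are at least $\mu\sigma\rho/(2n)$. If the lemma fails, then with probability at least $1/4$ this holds and there are at most $n/4$ hits.

Condition on $G$, $B$, and the estimator's coins. Each hit reveals one linear measurement of $\theta$, selected by the earlier answers. Other evaluations reveal nothing new. By induction over the evaluations, $\theta$ is Gaussian given the transcript. Its covariance is the projection $\Pi$ onto the orthogonal complement of the vectors $u(S)$ at the hits. The conditional error of any output is at least $\operatorname{tr}(\Sigma\Pi\Sigma)$.

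On the event above, the range of $\Pi$ meets the span of the eigenvectors with large eigenvalues in dimension at least $n/2$. The average error is then at least

$$\frac14\cdot\frac n2\Big(\frac{\mu\sigma\rho}{2n}\Big)^2=\frac{(\mu\sigma\rho)^2}{32n},$$

which contradicts (12). ∎

Given the past, a newly evaluated set lies in $B$ with probability at most $\mu$. An estimator of cost $m$ thus makes at most $\mu m$ hits in expectation. Whenever Lemma 6 applies, we conclude that

$$m\ge\frac n{8\mu}=\Omega(n/\epsilon).\tag{13}$$

### D.3 Trees

*Proof of Theorem 1(b) and (c).* Let $k=\lfloor d/2\rfloor$, and let $G$ be a uniformly random path with $|I|=|J|=k$. By symmetry, $\rho=P(G)$ is the same for every outcome. It equals $4^{-k}$ for Banzhaf values and satisfies (9) for Shapley values, so $\rho\ge n^{-c-1}$.

Write $(s)_k$ for a falling factorial. A fixed set of size $s$ lies in $G$ with probability

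$$\chi(s)=\frac{(s)_k\,(n-s)_k}{(n)_{2k}}\le\frac{n^{2k}}{(n)_{2k}}\,4^{-k}\le2^{2-d},\tag{14}$$

where we used $d^2\le n$. This is also the probability that a uniform set of size $s$ lies in a fixed outcome of $G$. In particular, $\rho\le2^{2-d}$.

Call $S$ *central* if $\bar s\ge n/4$. Central sets satisfy $P(S)\le2^{-n/4}$, so they are light. Their total probability is at least $1/9$: it tends to $1$ for Banzhaf values, and for Shapley values each size has probability at least $1/(4(n+1))$.

We claim that $G$ is $(\rho,1/10)$-spread. For Banzhaf values, $\Sigma_G$ is $\rho/n$ times the identity on the coordinates outside $I\cup J$. For Shapley values, take a unit vector $\omega\perp\mathbf 1$ supported outside $I\cup J$. For a uniform set in $G$ of central size $s$,

$$\mathbb E\langle\omega,u(S)\rangle^2=\frac n{s(n-s)}\cdot\frac{(s-k)(n-s-k)}{(n-2k)(n-2k-1)}\ge\frac{1-o(1)}n.$$

Since $\chi(s)$ is nondecreasing in $\bar s$, we have $P(\text{central}\mid G)\ge P(\text{central})\ge1/9$. So $\omega^\top\Sigma_G\,\omega\ge\rho/(10n)$ for all unit vectors in a subspace of dimension $n-2k-1$. This proves the claim, and Lemma 6 applies.

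*Arbitrary estimators.* Until its first hit, an estimator of cost $m$ behaves as it does on $v=f$, and that run is independent of $G$ and $B$. By (14), a hit occurs with probability at most $m\mu2^{2-d}$. Lemma 6 gives $m=\Omega(2^d/\epsilon)$. Together with (13), this proves (b).

*Non-adaptive and size-adaptive estimators.* For these, the expected total number of hits is at most $m\mu2^{2-d}$. In the non-adaptive case, fix the evaluated sets and apply (14) to the random path. In the size-adaptive case, fix the path and apply (14) to each draw given the past. Lemma 6 requires at least $n/8$ hits in expectation, so $m=\Omega(2^dn/\epsilon)$.

*Unbiased estimators.* Every central set $S$ lies in some outcome of $G$, so $\bar D(S)\ge2^{d-2}P(S)$. Also $2^{d-2}P(S)\le\eta$ for large $n$. The term for $S$ in Theorem 4 is therefore at least $2^{d-3}P(S)/\eta$. Summing over central sets gives $\Omega(2^dn/\epsilon)$. ∎

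### D.4 General Dictionaries

*Proof of Theorem 5.* For the upper bound, apply Theorem 2 with (8), $\gamma=1/10$, and $M=\lceil2n/\epsilon\rceil$. Then $R=O(K\log(n)/\epsilon)$ and $\ell=O(\log N)$. Alternatively, MSR with $\lceil Kn/\epsilon\rceil$ draws from $P$ is competitive, because $V(P)\le KV(D)$. Use the cheaper of the two.

For the lower bound, let

$$h=\min\Big\{\Big\lfloor\frac n4\Big\rfloor,\Big\lfloor\frac{\ln(N/(3n^2))}{\ln K}\Big\rfloor\Big\},\qquad N'=\lceil n^2K^h\rceil.$$

Then $h\ge1$, $h=\Omega(\min\{n,\log N/\log K\})$, and $N'+1\le N$. By Appendix B, $\max_SP(S)\le e^{-\Omega(n)}$, so every set is light. Also, every eigenvalue of $\Sigma_\Omega$ is at least $q_0^3/n$.

**The Dictionary.** Form $G_1,\dots,G_{N'}$ by including each set in each region independently with probability $2/K$. With probability $1-o(1)$, both of the following hold.

1. For all $j$, the number $P(G_j)$ and every entry of $\Sigma_{G_j}$ are within $n^{-c-3}$ of their means. By Hoeffding's inequality, each of these $e^{O(n\log n)}$ conditions fails with probability $\exp(-e^{\Omega(n)})$.
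2. Any $h$ distinct sets lie together in at most $2N'(2/K)^h$ of the regions. The mean count is at least $2n^2$, so by the Chernoff bound each of the at most $2^{n^2/4}$ conditions fails with probability at most $e^{-2n^2/3}$.

Fix such an outcome. By property 1, $1/K\le P(G_j)\le3/K$, and every eigenvalue of $\Sigma_{G_j}$ is at least $q_0^3/(Kn)$. Let the dictionary consist of $P$ and the distributions $P(\cdot\mid G_j)\le KP$. A uniformly random region $G$ among the $G_j$ is $(3/K,\ q_0^3/3)$-spread. Lemma 6 and (13) thus apply with $\epsilon_q=q_0^6/576$.

**Counting Hits.** Let $m'=\lfloor Kh/(16e\mu)\rfloor$, and consider the first $m'$ distinct evaluations. Fix $\theta$ and the estimator's coins. The answer at a set then depends only on whether it is a hit. So the positions of the first $h$ hits determine which $h$ sets were hit.

By property 2, any $h$ given sets all lie in $G\cap B$ with probability at most $2(2\mu/K)^h$. The probability of at least $h$ hits among these evaluations is therefore at most

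$$2\binom{m'}h\Big(\frac{2\mu}K\Big)^h\le2\Big(\frac{2e\mu m'}{Kh}\Big)^h\le\frac14.$$

By Lemma 6, the estimator makes more than $h$ hits in total with probability at least $1/2$. It must then make more than $m'$ evaluations with probability at least $1/4$, so its cost is $\Omega(Kh/\epsilon)$. Combining this with (13) completes the proof. ∎
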